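# A Short Proof of the Bin-Packing Facet Theorem for Capacitated Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Benhamiche, Mahjoub, Perrot and Uchoa that decides when $\sum_{k\in S}x^k\le y+p$ defines a facet of the *Bin-Packing Function* polyhedron. A change of coordinates turns this inequality into a nonnegativity constraint over a nondecreasing set function. The necessity of all three facet conditions then follows from one chain of inequalities, and their sufficiency from the origin and the unit vectors.

*Keywords:* Capacitated Network Design, Bin-Packing, Facets, Set functions.

## 1 Introduction

In the *Capacitated Network Design* (CND) problem studied in [2], identical modules are bought for the links of a network in order to carry a set of demands at least cost. No demand may be divided between two modules. The number of modules needed on a link is therefore the optimum of a Bin-Packing problem.

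Benhamiche, Mahjoub, Perrot and Uchoa [2] describe one link by a polyhedron $Q$. A binary variable $x^k$ records whether commodity $k$ uses the link, and an integer variable $y$ counts the modules. Their main result [2, Theorem 4.4] characterizes the sets $S$ of commodities and the integers $p\ge 0$ for which

$$\sum_{k\in S}x^k\le y+p \tag{1}$$

defines a facet of $Q$. For additive capacities, inequalities of this form are the *c-strong* inequalities of Brockmüller, Günlük and Wolsey [4], who obtained the analogous characterization (see [1, Section 3.2]). In [3], the authors of [2] extend their study to unitary step set functions, where (1) is called a *Min Set I* inequality.

Our contribution is a simpler proof of the theorem of [2]. We complement the variables of $S$ and use the slack of (1) as a coordinate. The least possible slack then becomes a nondecreasing set function. This one fact replaces the separate arguments for validity and for the necessity of each condition.

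Some ingredients are not new. Complementing the variables of $S$ is a standard step in deriving arc inequalities [1, Section 3]. Using the origin and the unit vectors is the textbook way to treat a nonnegativity constraint [5], and in the original coordinates these are the points listed in [2].

Section 2 defines $Q$. Section 3 proves the theorem and notes that the argument also gives the dimension of the face. Section 4 compares the proof with earlier work.

## 2 Link polyhedron and Bin-Packing

Let $K$ be a finite nonempty set of commodities, viewed as objects of sizes $0\le D^k\le C$, where $C$ is the capacity of a bin. For $T\subseteq K$, let $\chi^T$ be the incidence vector of $T$, and let $BP(T)$ be the least number of bins that hold $T$. The polyhedron analysed in [2, Section 4] is

$$Q:=\operatorname{conv}\{(\chi^T,y):\ T\subseteq K,\ y\in\mathbb Z,\ y\ge BP(T)\}.$$

We call these points $(\chi^T,y)$ *solutions*. Since $BP(T)\le |K|$, the polyhedron $Q$ contains the cube $[0,1]^K\times[|K|,|K|+1]$. So $Q$ is full dimensional, and its facets are its faces of dimension $|K|$.

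We use two facts about packings.

**(A)** *Adding an object raises $BP$ by $0$ or $1$.* Indeed, an object can be deleted from a packing, or given a bin of its own.

**(B)** *Replacing an object by one that is no larger does not raise $BP$.* Indeed, the new object fits in the place of the old one.

## 3 Polyhedral analysis and facets

### 3.1 Facet conditions

**Theorem 3.1** ([2, Theorem 4.4]) *Let $S\subseteq K$ and let $p\ge0$ be an integer. Inequality (1) is valid and defines a facet of $Q$ if and only if*

(i) $BP(S)=|S|-p$,

(ii) $BP(S\cup\{\tilde s\})=|S|-p$, *for a largest object $\tilde s$ of $K\setminus S$,*

(iii) $BP(S\setminus\{\bar s\})<|S|-p$, *for a smallest object $\bar s$ of $S$.*

*Condition (ii) is void if $S=K$, and condition (iii) is void if $S=\emptyset$.*

**Proof.** Make the invertible affine change of coordinates

$$z^k=1-x^k\ \ (k\in S),\qquad z^k=x^k\ \ (k\notin S),\qquad t=y+p-\sum_{k\in S}x^k .$$

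Inequality (1) becomes $t\ge0$. If $z=\chi^U$, then $x$ is the incidence vector of the symmetric difference $S\triangle U$. So the solutions become the points $(\chi^U,t)$ with $U\subseteq K$, $t\in\mathbb Z$ and $t\ge g(U)$, where

$$g(U):=BP(S\triangle U)+p-|S\setminus U| .$$

Conditions (i), (ii) and (iii) read $g(\emptyset)=0$, $g(\{\tilde s\})=0$ and $g(\{\bar s\})\le0$, respectively.

By (A), *the function $g$ is nondecreasing.* Indeed, add a new element $k$ to $U$. If $k\notin S$, the term $BP(S\triangle U)$ does not drop and $|S\setminus U|$ is unchanged. If $k\in S$, the term $BP(S\triangle U)$ drops by at most one and $|S\setminus U|$ drops by exactly one.

($\Rightarrow$) Let $k\in K$. The facet is the convex hull of the solutions with $t=0$. It has dimension $|K|$, so it does not lie in the subspace $t=z^k=0$. Hence there is a solution $(\chi^U,0)$ with $k\in U$, and

$$0\le g(\emptyset)\le g(\{k\})\le g(U)\le 0, \tag{2}$$

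where the first inequality is the validity of $t\ge0$ at the solution $(\mathbf 0,g(\emptyset))$. Thus $g(\emptyset)=g(\{k\})=0$ for every $k\in K$, which gives (i), (ii) and (iii).

($\Leftarrow$) Every solution satisfies $t\ge g(U)\ge g(\emptyset)=0$, so (1) is valid. For $k\notin S$, the set $S\cup\{k\}$ arises from $S\cup\{\tilde s\}$ on replacing $\tilde s$ by $k$. For $k\in S\setminus\{\bar s\}$, the set $S\setminus\{k\}$ arises from $S\setminus\{\bar s\}$ on replacing $k$ by $\bar s$. Hence (B) gives

$$g(\{k\})\le g(\{\tilde s\})=0\ \ (k\notin S),\qquad g(\{k\})\le g(\{\bar s\})\le0\ \ (k\in S).$$

The face $t=0$ therefore contains the origin and the $|K|$ unit vectors $(\chi^{\{k\}},0)$, so it is a facet. □

### 3.2 Dimension of the face

The proof of the theorem is complete. We record a by-product, which needs only (A).

**Proposition 3.2** *Let $f:2^K\to\mathbb Z$ satisfy $f(T)\le f(T\cup\{k\})\le f(T)+1$ for all $T$ and $k$. Define $Q_f$ like $Q$, with $f$ in place of $BP$. For $S\subseteq K$ and $p=|S|-f(S)$, inequality (1) is valid for $Q_f$ and defines a face of dimension*

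$$\bigl|\{k\in K\setminus S: f(S\cup\{k\})=f(S)\}\bigr|+\bigl|\{k\in S: f(S\setminus\{k\})=f(S)-1\}\bigr| .$$

**Proof.** Define $z$, $t$ and $g$ as before, using $f$. Then $g$ is nondecreasing and $g(\emptyset)=0$, so (1) is valid. The displayed number is $|N|$, where $N=\{k: g(\{k\})=0\}$. The face contains the origin and the unit vectors indexed by $N$. By (2), every solution $(\chi^U,0)$ has $U\subseteq N$, so the face lies in the span of these vectors. □

For example, take $f(T)=\lceil\sum_{k\in T}a_k-a_0\rceil$ with $0<a_k<1$. The dimension equals $|K|$ exactly when $S$ is *maximal c-strong*. This recovers the facet criterion of [4], in the form stated in [1, Section 3.2].

## 4 Comparison with earlier work

Table 1 lists the steps of the proof in [2] and what replaces them.

**Table 1.** The two proofs of Theorem 3.1

| Step | Proof in [2] | Present proof |
|---|---|---|
| Dimension of $Q$ | A proposition constructing $\lvert K\rvert+2$ points | $Q$ contains a cube |
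| Validity | A separate proposition | $g(U)\ge g(\emptyset)$ |
| Necessity | Three arguments, two of which construct dominating inequalities | The chain (2) |
| Affine independence | A matrix of order $\lvert K\rvert+1$, with the check left to the reader | The origin and the unit vectors |

Monotonicity of $g$ also supplies a step missing from [2]. There, the proofs of validity and of the necessity of (i) use $y\ge BP(S)$, which can fail for a solution that carries only part of $S$.

This step-by-step comparison is with [2] only. The papers [3] and [4] are cited for their results, and their proofs have not been compared with ours line by line. No result of any of these papers is used above.
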